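# Aligning Three Representations is NP-Hard: Representer Theorems and a Sharp Threshold for Procrustes Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised Procrustes analysis aligns $k$ configurations of points in $\mathbb R^d$ by orthogonal maps. Two configurations are aligned by one singular value decomposition, whereas three or more have been handled by local iterations and relaxations since the 1970s. The known hardness results need an unbounded number of configurations. In this work, we settle the complexity for every fixed $k$. Firstly, we show that aligning three configurations is NP-hard, even up to a constant factor. Secondly, we allow the alignment to take place in a larger space $\mathbb R^h$, and prove a representer theorem that gives the exact dimension from which the problem is equivalent to a convex one. This dimension is $\lceil 3d/2\rceil$ for $k=3$ and $\sqrt k\,d+O(\sqrt k)$ for $k\ge4$. We further show that these are the computational thresholds: for every smaller ratio $h/d$, the problem has no polynomial-time approximation scheme unless P = NP.

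## 1 Introduction

A learned representation is often determined only up to an orthogonal transformation. Representations of the same data from different models, languages or subjects must therefore be aligned before they can be compared. We study two forms of this task.

**Generalised Procrustes analysis** (Gower 1975; ten Berge 1977) takes configurations $X_1,\dots,X_k\in\mathbb R^{d\times n}$ and minimises $\sum_{a<b}\|W_aX_a-W_bX_b\|^2$ over orthogonal matrices $W_a$. It is a standard tool in psychometrics and shape analysis, and is known as hyperalignment in neuroimaging (Haxby et al. 2011). For $k=2$ there is a closed form (Schönemann 1966). For $k\ge3$ the usual iterations can stop at suboptimal points, and the available optimality certificates are only sufficient (Won, Zhou, and Lange 2021). The problem is commonly called intractable because $d=1$ contains Max-Cut. That reduction spends one configuration per vertex, so it says nothing about a few configurations of high dimension. To our knowledge, the complexity was open for every fixed $k\ge3$.

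**Alignment in a larger space** pads the configurations with zeros before rotating them. Equivalently, each $W_a$ is an isometry from $\mathbb R^d$ into $\mathbb R^h$, or into a Hilbert space. For two configurations the extra room is useless, but for three it can lower the loss.

**Orthonormality constraints and spare dimensions.** Our starting point is the representer theorem under orthonormality constraints of Esser, Fleissner, and Ghoshdastidar (2023). They consider a loss that sees only the projection of $W$ onto a subspace. If the orthogonal complement is large enough, the constraint $W^TW=I$ then acts on this projection as the convex constraint $W^TW\preceq I$. The spare dimensions thus matter only as far as this relaxation does. *We use this principle to determine how many spare dimensions make alignment tractable.* Spare dimensions that all configurations can share make the problem convex. Spare dimensions that are private to one configuration only replace its orthogonal map by a contraction, and this gains nothing.

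**Contributions.** We classify the complexity of alignment for every fixed number of configurations.

1. *Hardness for three configurations.* The classical problem with $k=3$ is strongly NP-hard and has no polynomial-time approximation scheme unless P = NP (Theorem 2).
2. *Representer theorem.* For all $k$ and $d$ we find the smallest dimension $h_k(d)$ that always contains an optimal alignment. From this dimension on, the optimal value is that of a semidefinite program (Theorem 1).
3. *Sharp threshold.* Hardness of approximation persists at every ratio $h/d$ below $\lim_{d\to\infty}h_k(d)/d$ (Theorem 3).

**Related Work.** Nemirovski (2007), Naor, Regev, and Vidick (2014), and Bandeira, Kennedy, and Singer (2016) give approximation algorithms for maximisation forms of the problem. Hardness is known for general quadratic objectives under orthogonality constraints (Briët, Regev, and Saket 2015; Lai, Lim, and Tang 2026). Those objectives can couple individual matrix entries, which a sum of three terms $\langle C_{ab},W_a^TW_b\rangle$ cannot do directly. Closest to our work is the recent proof by Shu (2026) that the *unbalanced* Procrustes problem is NP-hard. There a single configuration is projected into a lower dimension, whereas all our maps are isometries. Zhang and Singer (2017) study semidefinite relaxations of an equivalent form of the three-configuration problem, which arises in cryo-electron microscopy.

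On the convex side, the rank bound of Barvinok (1995) and Pataki (1998) shows that about $\sqrt k\,d$ dimensions suffice; see also Boumal (2015). The upper bound in Theorem 1 for $k\ge4$ is theirs, while for $k=3$ we lower $\sqrt3$ to $3/2$. The proof leads to the question of when an arrangement of subspaces lies on a quadric. Carlini, Catalisano, and Geramita (2012) studied this for generic arrangements, and we claim no novelty for the symmetric counts themselves. We prove the cases we need, together with a skew-symmetric version. Completing a contraction to an isometry goes back to Halmos (1950). Our use of property (T) follows constructions of dimension expanders and quantum expanders (Lubotzky and Zelmanov 2008; Harrow 2008).

**Notation.** We write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. The Frobenius, operator and trace norms are $\|A\|$, $\|A\|_{op}$ and $\|A\|_*$. An *isometry* is a matrix $W$ with $W^TW=I$, and a *contraction* satisfies $W^TW\preceq I$. A *complex structure* is a real matrix $J$ with $J^T=-J$ and $J^2=-I$. A matrix $Q$ *vanishes on* a subspace $\mathcal E$ if $x^TQy=0$ for all $x,y\in\mathcal E$. Constants in $O(\cdot)$ never depend on the size of the instance.

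## 2 Representer Theorems

We first state the problem formally.

**Definition 1 (Procrustes Alignment).** Given $X_1,\dots,X_k\in\mathbb R^{d\times n}$ and $h\ge d$, let $\mathrm{OPT}_h$ be the minimum of
$$\mathcal L(W)=\sum_{a<b}\|W_aX_a-W_bX_b\|^2\qquad\text{s.t.}\quad W_a\in\mathbb R^{h\times d},\quad W_a^TW_a=I_d .$$

The classical problem has $h=d$. With $W=[W_1,\dots,W_k]$, the loss is an affine function of the Gram matrix $W^TW$. For a symmetric $C\in\mathbb R^{kd\times kd}$ we therefore put
$$v_h(C)=\min\{\langle C,W^TW\rangle:\ W_a\in\mathbb R^{h\times d},\ W_a^TW_a=I_d\}.$$
Up to an explicit additive constant, every loss has this form and every $C$ arises from some data (Appendix A). With unlimited room, the problem becomes
$$v_\infty(C)=\min\{\langle C,G\rangle:\ G\succeq0,\ G_{aa}=I_d\text{ for all }a\}. \tag{1}$$
The next result says how much room is really needed. Define
$$h_2(d)=d,\qquad h_3(d)=\lceil 3d/2\rceil,\qquad h_k(d)=\max\{r:\ r(r+1)\le kd(d+1)\}\quad(k\ge4).$$

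**Theorem 1 (Representer Theorem for Alignment).** *Let $k\ge2$ and $h\ge d$. Then $v_h(C)=v_\infty(C)$ for all $C$ if and only if $h\ge h_k(d)$. In that case, for rational data, $\mathrm{OPT}_h$ can be computed to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

In particular, alignment in an infinite-dimensional Hilbert space always has a minimiser inside a subspace of dimension $h_k(d)$, and no smaller number works. As $d$ grows, $h_k(d)/d$ tends to
$$\theta_2=1,\qquad \theta_3=3/2,\qquad \theta_k=\sqrt k\quad(k\ge4).$$

## 3 Hardness of Alignment

Theorem 1 only shows that one relaxation fails below $h_k(d)$. We now show that, unless P = NP, every efficient algorithm fails at ratios below $\theta_k$.

### 3.1 Three Configurations

**Theorem 2 (Hardness for Three Configurations).** *There is a constant $\gamma>0$ such that, for $k=3$ and $h=d$, it is NP-hard to approximate $\mathrm{OPT}_h$ within a factor $1+\gamma$. This holds for integer data bounded by a polynomial in $d$.*

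The reduction grows out of an example of ten Berge (1977). Three orthogonal matrices satisfy $W_1+W_2=W_3$ only if $W_2^TW_1=-\frac12I+\frac{\sqrt3}2J$ for a complex structure $J$, and every $J$ occurs. We perturb such a degenerate instance so that the loss becomes quadratic in $J$. The target is the following intermediate problem.

**Definition 2 (Anticommutation Problem).** Let $m$ be even and $d=19m$, and split $d\times d$ matrices into $19\times19$ blocks of size $m$. For a symmetric $M$ with zero diagonal blocks, let
$$\mu(M)=\min\{\|JM+MJ\|^2:\ J\text{ a block-diagonal complex structure}\}.$$

All that matters about the number 19 is that it is constant.

**Lemma 1 (Hardness of Anticommutation).** *There is $\gamma_1>0$ such that it is NP-hard to estimate $\mu(M)$ to within $\gamma_1d$ on instances with $\|M\|_{op}\le1$.*

The proof uses a constant number of anticommutation constraints to force $J$ to encode one sign per vertex of a graph. The next lemma packs all 19 complex structures into three orthogonal matrices.

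**Lemma 2 (Reduction to Three Orthogonal Matrices).** *Let $M$ be as in Definition 2 with $\|M\|_{op}\le1$, and let $0<\delta\le1$. Put $R=\operatorname{diag}(1,\dots,19)\otimes I_m$ and*
$$F_2=(R^2+I+\delta M)^{1/2},\qquad F_3=((R+I)^2+I+\delta M)^{1/2}.$$
*Writing $\Delta=c-b$ for the block $(b,c)$, define*
$$H_{bc}=\Delta(\Delta^2+4)M_{bc},\qquad c_M=\sum_{b,c}(\Delta^2+4)\|M_{bc}\|^2 .$$
*Then the minimum over orthogonal $W_1,W_2,W_3$ of*
$$\Psi(W)=\delta^{-3}\|W_1+W_2F_2-W_3F_3\|^2-\delta^{-1}\langle H,F_2W_2^TW_1\rangle$$
*equals $\mu(M)-c_M+O(\delta d)$, with an absolute implied constant.*

Since $\Psi$ is linear in $W^TW$, the two lemmas give Theorem 2.

**Remark 1 (Rotations and Least Squares).** The near-optimal solutions built in the proof of Lemma 2 have determinant one, so Theorem 2 also holds when reflections are forbidden. It also holds for the problem $\min\|W_1X_1+W_2X_2-X_3\|^2$ with two orthogonal unknowns, studied by Zhang and Singer (2017); see Appendix A.

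### 3.2 Larger Embedding Dimensions

**Theorem 3 (Hardness up to the Representer Threshold).**

1. *Fix $k\ge3$ and a rational $\alpha$ with $1\le\alpha<\theta_k$. There is $\gamma=\gamma(k,\alpha)>0$ such that it is NP-hard to approximate $\mathrm{OPT}_h$ within a factor $1+\gamma$ on instances with $h=\alpha d$.*
2. *For $k=3$ and every $\varepsilon>0$, it is NP-hard to compute $\mathrm{OPT}_h$ to additive error $1$ on instances with $h\ge\frac32d-d^{\varepsilon}$.*

*Both statements hold for integer data bounded by a polynomial in $d$.*

Padding a hard instance with zeros does not prove this, since the added dimensions make the instance convex. We instead fill them with a rigid structure, which leaves each of the three hard configurations only a private complement.

**Definition 3 (Rigid Frame).** For $j=1,2,3$ let $\mathcal I_j=\{a\in\{1,\dots,k\}: a\equiv j \bmod 3\}$. Subspaces $\mathcal E_1,\dots,\mathcal E_k\subset\mathbb R^{r_0}$ of dimension $d_0$ form a *rigid frame* if

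- **(F1)** no nonzero matrix, symmetric or not, vanishes on all $\mathcal E_a$;
- **(F2)** the three spaces $\mathcal N_j=\bigcap_{a\in\mathcal I_j}\mathcal E_a^\perp$ are pairwise orthogonal.

For $k=3$, the coordinate planes of $\mathbb R^3$ are a rigid frame with $r_0/d_0=3/2$. For $k\ge4$, we construct rigid frames with $r_0/d_0$ arbitrarily close to $\sqrt k$.

**Lemma 3 (Padding).** *Fix a rigid frame. Let $C$ be symmetric with $3\times3$ blocks of size $d'$, zero diagonal blocks and $\|C\|_{op}\le1$. For an integer $t\ge0$ and $\lambda\ge1$, put $d=d'+td_0$ and $h=d'+tr_0$. There is an explicit symmetric $\widetilde C\in\mathbb R^{kd\times kd}$ with $\|\widetilde C\|_{op}=O(\lambda)$ and*
$$v_{d'}(C)-O(d'/\lambda)\le v_h(\widetilde C)\le v_{d'}(C).$$
*The implied constants depend only on the frame.*

## 4 Discussions and Outlook

For any fixed number of configurations, alignment becomes tractable at the same ratio $h/d$ at which the representer theorem starts to hold. We close with two comments.

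**Worst case and practice.** The constants $\gamma$ are small, and we have not tried to optimise them. Our instances are highly degenerate. They are consistent with the success of local methods and relaxations on configurations that are noisy copies of a common shape.

**The critical window.** The theorems locate the threshold to first order in $d$, and to within $d^\varepsilon$ for $k=3$. They do not decide the complexity when $h$ falls short of $h_k(d)$ by a constant. We leave this open.

# Appendix

The proofs are arranged as follows.

- A. Preliminaries
- B. Representer Theorem
- C. Proofs for Three Configurations
- D. Proofs for Larger Embedding Dimensions

## A Preliminaries

**From data to $C$ and back.** Expanding the squares gives
$$\mathcal L(W)=(k-1)\sum_a\|X_a\|^2-\sum_{a\ne b}\langle X_aX_b^T,W_a^TW_b\rangle .$$
Conversely, let a symmetric $C$ be given. For each pair $a<b$ create $d$ columns, equal to $I_d$ in $X_a$, to $-C_{ab}^T$ in $X_b$, and to zero in the other configurations. Then $X_aX_b^T=-C_{ab}$ for $a\ne b$, so
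$$\mathcal L(W)=(k-1)\sum_a\|X_a\|^2-\operatorname{Tr}C+\langle C,W^TW\rangle. \tag{2}$$

If $k$ and $\|C\|_{op}$ are bounded, then $0\le\mathcal L(W)=O(d)$. Approximating $\mathrm{OPT}_h$ within a factor $1+\gamma$ therefore estimates $v_h(C)$ to within $O(\gamma d)$. Since $\operatorname{Tr}(W^TW)=kd$, we also have $|v_h(C)-v_h(C')|\le kd\,\|C-C'\|_{op}$. We may thus round the entries of $C$ to multiples of $d^{-2}$ and scale the data to integers. To prove Theorem 2 and part 1 of Theorem 3, it suffices to show:

> $(\ast)$ For some constant $\gamma'>0$, it is NP-hard to estimate $v_h(C)$ to within $\gamma'd$ on matrices of bounded operator norm.

The matrices below involve only fixed real constants, square roots of integers, and square roots of positive definite matrices of bounded condition number. They can be computed to the required precision in polynomial time.

For Remark 1, choose the data with $X_aX_b^T=+C_{ab}$. Then $\|\sum_{a\le3}W_aX_a\|^2$ is $\langle C,W^TW\rangle$ plus an explicit constant, and a common orthogonal transformation makes $W_3=-I$.

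**Standard facts.** We use the following.

- **(P)** Let $T\in\mathbb R^{h\times r}$ with $h\ge r$. Replacing its singular values by $1$ gives an isometry $T'$ with $\|T-T'\|\le\|T^TT-I\|$, and the same bound holds in operator norm. This follows from $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$.
- **(M)** Mirsky's inequality: $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|^2$ for ordered singular values.
- **(C)** There is $\gamma_0>0$ such that it is NP-hard to estimate the maximum cut of an $N$-vertex graph of maximum degree $3$ to within $\gamma_0N$ (Berman and Karpinski 1999).
- **(T)** The group $SL_3(\mathbb Z)$ has Kazhdan's property (T) (see Bekka, de la Harpe, and Valette 2008). Let $g_1,\dots,g_6$ be its elementary generators. There is $\kappa>0$ such that, for every orthogonal representation $\pi$ and every vector $x$, the sum $\sum_i\|\pi(g_i)x-x\|^2$ is at least $\kappa$ times the squared distance from $x$ to the invariant vectors.

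## B Representer Theorem

We begin with a dimension count that is used again in Appendix D.

**Lemma 4 (Generic Subspaces).** *Let $k\ge4$, $1\le d\le r$ and $\sigma\in\{1,-1\}$, and assume $r(r+\sigma)\le kd(d+\sigma)$. For almost every $k$-tuple of $d$-dimensional subspaces of $\mathbb R^r$, no nonzero $Q$ with $Q^T=\sigma Q$ vanishes on all of them.*

*Proof.* All sets below are semialgebraic. The matrices of rank $\rho\ge1$ with $Q^T=\sigma Q$ form a set of dimension at most
$$D(\rho)=\rho(r-\rho)+\rho(\rho+\sigma)/2 .$$
For every integer $\rho$ we have $r(r+\sigma)/2-D(\rho)=(r-\rho)(r-\rho+\sigma)/2\ge0$. Hence
$$D(\rho)\le kd(d+\sigma)/2\qquad\text{for every integer }\rho. \tag{3}$$

Fix such a $Q$, and suppose that it vanishes on a $d$-dimensional subspace $\mathcal E$. The image of $\mathcal E$ in $\mathbb R^r/\ker Q$ is totally isotropic for a nondegenerate form. Its dimension $u$ therefore satisfies $u\le\min(d,\rho/2)$. For given $u$, the subspace $\mathcal E$ is determined by:

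- its image, with $u(\rho-u)-u(u+\sigma)/2$ parameters;
- its intersection with $\ker Q$, with $(d-u)(r-\rho-d+u)$ parameters;
- a linear map from the image to $\ker Q/(\mathcal E\cap\ker Q)$, with $u(r-\rho-d+u)$ parameters.

Subtracting the total from $d(r-d)$, these subspaces have codimension at least
$$\varphi(u)=(d-u)(\rho-u)+u(u+\sigma)/2$$
in the Grassmannian. Since $Q$ matters only up to scaling, the exceptional tuples have positive codimension as soon as $k\varphi(u)\ge D(\rho)$ for all admissible $\rho$ and $u$. We check this in two cases.

If $\rho\ge2d$, then
$$\varphi(u)-\varphi(d)=(d-u)\Big(\rho-u-\frac{d+u+\sigma}2\Big)\ge\frac{(d-u)(3(d-u)-1)}2\ge0 .$$
As $\varphi(d)=d(d+\sigma)/2$, the claim follows from (3).

If $\rho\le2d-1$, then $\varphi'(u)=3u-d-\rho+\sigma/2\le0$ on $[0,\rho/2]$, so $\varphi(u)\ge\varphi(\rho/2)$. Moreover,
$$\frac{k\varphi(\rho/2)-D(\rho)}{\rho}=k\Big(\frac d2-\frac\rho8+\frac\sigma4\Big)-\Big(r-\frac\rho2+\frac\sigma2\Big).$$
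The right side is nonincreasing in $\rho$ because $k\ge4$. At $\rho=2d$ it is nonnegative by (3). ∎

### Proof of Theorem 1

The claim is that $v_h=v_\infty$ identically if and only if $h\ge h_k(d)$, and that the value is then computable in polynomial time.

*Sufficiency.* Clearly $v_h\ge v_\infty$. The minimum in (1) is attained at an extreme point $G$ of the feasible set. Let $r$ be its rank, and write $G=W^TW$ with $W\in\mathbb R^{r\times kd}$. The blocks $W_a$ are isometries, and we denote their ranges by $\mathcal E_a\subset\mathbb R^r$. It suffices to prove $r\le h_k(d)$, because $W$ can then be padded with zero rows.

If a symmetric $Q\ne0$ vanished on all $\mathcal E_a$, then $W^T(I\pm\varepsilon Q)W$ would be two distinct feasible points with midpoint $G$, for small $\varepsilon$. So no nonzero quadratic form vanishes on all $\mathcal E_a$. Counting linear conditions gives $r(r+1)\le kd(d+1)$, which settles $k\ge4$.

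For $k\in\{2,3\}$ we may assume $r>d$, so that each $\mathcal E_a^\perp$ is nonzero. We regard its elements as linear forms vanishing on $\mathcal E_a$. If $k=2$, the product of nonzero forms $y_1\in\mathcal E_1^\perp$ and $y_2\in\mathcal E_2^\perp$ gives a contradiction.

Let $k=3$. The spaces $\mathcal E_a^\perp$ intersect pairwise in $\{0\}$, since a nonzero form in two of them, multiplied by a nonzero form in the third, would vanish on all three subspaces. Suppose $3(r-d)\ge r+2$. Then the equation $y_1+y_2+y_3=0$ with $y_a\in\mathcal E_a^\perp$ has two linearly independent solutions $(y_a)$ and $(z_a)$. A solution with one zero component is zero altogether. Hence $y_1,z_1$ are independent, and so are $y_2,z_2$. As $\mathcal E_1^\perp\cap\mathcal E_2^\perp=\{0\}$, all four are independent, and the quadratic form
$$y_1z_2-y_2z_1$$
is nonzero. It vanishes on $\mathcal E_1$ and $\mathcal E_2$. It also vanishes on $\mathcal E_3$, where $y_2=-y_1$ and $z_2=-z_1$. This contradiction shows $2r\le3d+1$, that is, $r\le\lceil3d/2\rceil$.

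*Necessity.* There is nothing to prove for $k=2$. For $k\ge3$ put $r=h_k(d)$. We first find $d$-dimensional subspaces $\mathcal E_a\subset\mathbb R^r$ on which no nonzero symmetric matrix vanishes simultaneously.

- For $k\ge4$, use Lemma 4 with $\sigma=1$.
- For $k=3$ and $d=2t$, take $\mathcal E_a=e_a^\perp\otimes\mathbb R^t\subset\mathbb R^3\otimes\mathbb R^t$. Any two coordinate vectors lie in a common $\mathcal E_a$.
- For $k=3$ and $d=2t+1$, add a summand $\mathbb R^2$ and extend the three spaces by three distinct lines in it. A quadratic form on $\mathbb R^2$ that vanishes on three lines is zero. The mixed terms vanish too, because each coordinate vector of $\mathbb R^{3t}$ lies in two of the spaces and any two of the lines span $\mathbb R^2$.

Let $V_a$ be an isometry onto $\mathcal E_a$, let $V=[V_1,\dots,V_k]$, and let $C$ be the orthogonal projection onto $\ker V$. Then $v_\infty(C)=0$, attained at $V^TV$. If $v_h(C)=0$, some feasible $W$ has $WC=0$, so $W=TV$ for some $T\in\mathbb R^{h\times r}$. The symmetric matrix $T^TT-I$ then vanishes on all $\mathcal E_a$. Thus $T$ is an isometry and $h\ge r$.

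*Running time.* Within the affine space $\{G: G_{aa}=I_d\}$, the feasible set of (1) contains the unit ball around $I$ and lies in the ball of radius $kd$. Positive semidefiniteness has a polynomial-time separation oracle. The ellipsoid method therefore gives the stated bound (Grötschel, Lovász, and Schrijver 1988). ∎

## C Proofs for Three Configurations

### C.1 Proof of Lemma 1

We reduce Max-Cut to estimating $\mu(M)$. Let $\Gamma$ be the adjacency matrix of a graph with $N\ge2$ vertices and maximum degree $3$. For $s\in\{\pm1\}^N$ let $\mathrm{unc}(s)$ be the number of uncut edges, and let $\mathrm{unc}^*$ be its minimum.

*Six matrices that only scalars nearly commute with.* Choose a prime $p\in[N,2N]$ and put $\ell=p^2+p$. The group $SL_3(\mathbb Z)$ acts 2-transitively on the $\ell+1$ points of the projective plane over $\mathbb F_p$. The matrices commuting with this permutation action are therefore spanned by the identity and the all-ones matrix. On the $\ell$-dimensional space of functions with mean zero, only scalars commute with the action. Let $U_1,\dots,U_6$ be the matrices of $g_1,\dots,g_6$ in an orthonormal basis of that space, for instance the Helmert basis. Applying (T) to the conjugation action gives
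$$\sum_{i=1}^6\|SU_i-U_iS\|^2\ge\kappa\,\Big\|S-\frac{\operatorname{Tr}S}{\ell}I\Big\|^2\qquad\text{for all }S\in\mathbb R^{\ell\times\ell}. \tag{4}$$

*A matrix that separates the vertices.* Take the Sylvester Hadamard matrix of order $2^j\in(\ell/2,\ell]$. It has at least $N$ rows. Let $D_1,\dots,D_N$ be $\ell\times\ell$ diagonal matrices whose diagonals are distinct rows of it, padded with zeros. Then
$$\|D_u-D_v\|^2=2^{j+1}\ge\ell\qquad(u\ne v). \tag{5}$$

*The instance.* On $\mathbb R^N\otimes\mathbb R^\ell$ define
$$B_0=I,\qquad B_i=I_N\otimes U_i\quad(1\le i\le6),\qquad B_7=\operatorname{diag}(D_1,\dots,D_N).$$
Put $m=2N\ell$ and
$$L_i=\begin{pmatrix}B_i&0\\0&-B_i\end{pmatrix}\quad(0\le i\le7),\qquad L_8=\begin{pmatrix}\Gamma\otimes I_\ell&0\\0&\Gamma\otimes I_\ell\end{pmatrix}.$$
All these matrices have operator norm at most $3$. Given $\lambda\ge1$, let $M$ be the symmetric matrix whose nonzero blocks above the diagonal are
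$$M_{c,19}=\lambda I\quad(1\le c\le18),\qquad M_{2i+1,2i+2}=\lambda L_i\quad(0\le i\le7),\qquad M_{17,18}=L_8 .$$
For a complex structure $J=\operatorname{diag}(J_1,\dots,J_{19})$ we then have
$$\tfrac12\|JM+MJ\|^2=\lambda^2e^2+\|J_{17}L_8+L_8J_{18}\|^2, \tag{6}$$
where
$$e^2=\sum_{c=1}^{18}\|J_c+J_{19}\|^2+\sum_{i=0}^7\|J_{2i+1}L_i+L_iJ_{2i+2}\|^2 .$$

*Upper bound.* For $z\in\mathbb R^N$ put
$$S(z)=\operatorname{diag}(z)\otimes I_\ell,\qquad J(z)=\begin{pmatrix}0&-S(z)\\S(z)&0\end{pmatrix}.$$
Since $S(z)$ commutes with $B_0,\dots,B_7$, the matrix $J(z)$ anticommutes with $L_0,\dots,L_7$. For a sign vector $s$, the matrix $J(s)$ is a complex structure and
$$\|J(s)L_8+L_8J(s)\|^2=2\ell\sum_{u,v}\Gamma_{uv}(s_u+s_v)^2=16\ell\,\mathrm{unc}(s).$$
Taking $J_c=J(s)$ for $c\le18$ and $J_{19}=-J(s)$ gives $\frac12\mu(M)\le16\ell\,\mathrm{unc}^*$.

*Lower bound.* Let $J$ be arbitrary and put $J_*=-J_{19}$. Then $\|J_c-J_*\|\le e$ for $c\le18$, and hence $\|J_*L_i+L_iJ_*\|=O(e)$ for $i\le7$. Split $J_*$ into $2\times2$ blocks, with lower left block $S$ and upper right block $-S^T$.

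The case $i=0$ shows that both diagonal blocks of $J_*$ have norm $O(e)$. For every $i\le7$, the lower left block of $J_*L_i+L_iJ_*$ is $SB_i-B_iS$. Applying (4) to each $\ell\times\ell$ block of $S$ and summing, we obtain $Z\in\mathbb R^{N\times N}$ with $\|S-Z\otimes I_\ell\|=O(e)$. The case $i=7$ and (5) now give
$$\ell\sum_{u\ne v}Z_{uv}^2\le\|(Z\otimes I_\ell)B_7-B_7(Z\otimes I_\ell)\|^2=O(e^2).$$
Thus $\|J_*-J(z)\|=O(e)$, where $z$ is the diagonal of $Z$.

Let $s$ be the sign vector of $z$, with $\operatorname{sign}(0)=1$. The singular values of $J(z)$ are the numbers $|z_u|$, and those of $J_*$ all equal $1$. By (M), $\|J(z)-J(s)\|\le\|J(z)-J_*\|$. So $J_{17}$ and $J_{18}$ are both within $O(e)$ of $J(s)$, and (6) is at least
$$\lambda^2e^2+16\ell\,\mathrm{unc}(s)-O(e\sqrt m)\ \ge\ 16\ell\,\mathrm{unc}^*-O(m/\lambda^2).$$

Together, the two bounds give
$$\mu(M)/m=16\,\mathrm{unc}^*/N+O(\lambda^{-2}).$$
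Fix $\lambda$ so large that the error term is at most $\gamma_0$. An estimate of $\mu(M)$ to within $\gamma_0m$ then determines the maximum cut to within $\gamma_0N$, which is NP-hard by (C). Finally, $\|M\|_{op}=O(\lambda)$, so dividing $M$ by a constant gives the lemma. ∎

### C.2 Proof of Lemma 2

We must show that $\min\Psi=\mu(M)-c_M+O(\delta d)$. Note that $F_2,F_3\succeq I$, and that $R,F_2,F_3,H$ have operator norm $O(1)$. The matrix $H$ is skew-symmetric with zero diagonal blocks. We use the normalised norms $|A|_2=\|A\|/\sqrt d$ and $|A|_1=\|A\|_*/d$, which satisfy
$$|A|_1\le|A|_2\le\|A\|_{op},\qquad |AB|_1\le|A|_2|B|_2,\qquad |\langle H,A\rangle|\le d\,\|H\|_{op}|A|_1 .$$
Because the number of blocks is constant, restricting a matrix to any set of blocks increases each of these norms by at most a constant factor.

*Step 1: a linear equation.* Let $J$ be a block-diagonal complex structure, and define
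$$\mathcal DA=AR-RA,\qquad \mathcal TA=JA+AJ .$$
Both operators preserve each block position, and $\mathcal D$ multiplies the block $(b,c)$ by $\Delta=c-b$. Left and right multiplication by $J$ are commuting skew-adjoint operators with square $-1$. Hence $\mathcal T$ is skew-adjoint and $\mathcal T^3=-4\mathcal T$. Multiplying out shows that, on a block with $\Delta\ne0$,
$$(\mathcal D-\mathcal T)^{-1}=\frac1\Delta+\frac{\mathcal T}{\Delta^2+4}+\frac{\mathcal T^2}{\Delta(\Delta^2+4)}. \tag{7}$$
So $\mathcal D-\mathcal T$ is invertible on matrices with zero diagonal blocks, and its inverse is $O(1)$ with respect to both $|\cdot|_1$ and $\|\cdot\|_{op}$.

Put $K_J=(\mathcal D-\mathcal T)^{-1}M$. Since $M$ is symmetric, $-K_J^T$ solves the same equation, so $K_J$ is skew-symmetric. On each block, skew-adjointness gives $\langle A,\mathcal TA\rangle=0$ and $\langle A,\mathcal T^2A\rangle=-\|\mathcal TA\|^2$. Therefore (7) yields
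$$\langle H,K_J\rangle=c_M-\|JM+MJ\|^2. \tag{8}$$
We also record that, for every skew-symmetric $K$,
$$(R+K)(R+K)^T=R^2+\mathcal DK-K^2. \tag{9}$$

*Step 2: upper bound.* Let $J$ attain $\mu(M)$, and put $A_0=R+J+\delta K_J$. By (9) and $\mathcal DJ=0$,
$$A_0A_0^T=F_2^2-\delta^2K_J^2,\qquad (I+A_0)(I+A_0)^T=F_3^2-\delta^2K_J^2 .$$
Apply (P) to $A_0^TF_2^{-1}$ and $(I+A_0)^TF_3^{-1}$. This gives orthogonal $W_2,W_3$ with
$$\|A_0-F_2W_2^T\|_{op}=O(\delta^2),\qquad\|I+A_0-F_3W_3^T\|_{op}=O(\delta^2).$$
Take $W_1=I$. The first term of $\Psi$ is then $O(\delta d)$. Since $\langle H,R+J\rangle=0$, the second term is $-\langle H,K_J\rangle+O(\delta d)$. By (8), $\Psi(W)=\mu(M)-c_M+O(\delta d)$.

Both $A_0$ and $I+A_0$ have positive definite symmetric part, and hence positive determinant. So $W_2$ and $W_3$ are rotations, as claimed in Remark 1.

*Step 3: lower bound.* Let $W_1,W_2,W_3$ be arbitrary orthogonal matrices, and put
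$$A=F_2W_2^TW_1,\qquad e=|W_1+W_2F_2-W_3F_3|_2=|I+A-F_3W_3^TW_1|_2 .$$
Then $e=O(1)$ and $AA^T=F_2^2$. Since $F_3^2-F_2^2=2R+I$,
$$|A+A^T-2R|_2=|(I+A)(I+A)^T-F_3^2|_2=O(e).$$
Let $K=(A-A^T)/2$. Then $\|K\|_{op}=O(1)$ and $|A-R-K|_2=O(e)$. Comparing $AA^T=F_2^2$ with (9) gives
$$|\mathcal DK-(K^2+I)-\delta M|_2=O(e). \tag{10}$$

Because $K$ commutes with $K^2+I$, we have $\langle\mathcal DK,K^2+I\rangle=0$. By (10) and Pythagoras' theorem, both $|\mathcal DK|_2$ and $|K^2+I|_2$ are $O(\delta+e)$.

Write $K=K_{\rm d}+K_{\rm o}$ for the block-diagonal and off-diagonal parts. Since $|\Delta|\ge1$ off the diagonal,
$$|K_{\rm o}|_2\le|\mathcal DK|_2=O(\delta+e),\qquad\text{and so}\qquad|K_{\rm d}^2+I|_2=O(\delta+e).$$
Each block of $K_{\rm d}$ is skew-symmetric of even size. In a suitable orthonormal basis it is a direct sum of matrices $\sigma\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ with $\sigma\ge0$. Replacing each $\sigma$ by $1$ gives a block-diagonal complex structure $J$ with $|K_{\rm d}-J|_2=O(\delta+e)$.

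Let $\mathcal T$ and $K_J$ refer to this $J$. The off-diagonal part of $K^2$ is $K_{\rm d}K_{\rm o}+K_{\rm o}K_{\rm d}$ plus the off-diagonal part of $K_{\rm o}^2$. In the norm $|\cdot|_1$ it therefore differs from $\mathcal TK_{\rm o}$ by $O((\delta+e)^2)=O(\delta^2+e)$. The off-diagonal part of (10) now reads
$$|(\mathcal D-\mathcal T)K_{\rm o}-\delta M|_1=O(\delta^2+e).$$
By Step 1, $|K_{\rm o}-\delta K_J|_1=O(\delta^2+e)$.

Finally, $\langle H,A\rangle=\langle H,K_{\rm o}\rangle$, because $H$ is skew-symmetric with zero diagonal blocks. With (8) we obtain
$$\frac{\Psi(W)}d\ \ge\ \frac{e^2}{\delta^3}+\frac{\mu(M)-c_M}d-O\Big(\delta+\frac e\delta\Big)\ \ge\ \frac{\mu(M)-c_M}d-O(\delta),$$
where the last step minimises over $e$. ∎

### C.3 Proof of Theorem 2

We verify $(\ast)$ for $k=3$ and $h=d$. Fix a rational $\delta$ for which the error in Lemma 2 is at most $\gamma_1d/2$. The first term of $\Psi$ is $\delta^{-3}\langle FF^T,W^TW\rangle$ with $F=[I,F_2,-F_3]^T$. The second is $-\delta^{-1}\langle F_2H,W_2^TW_1\rangle$. Hence $\Psi(W)=\langle C,W^TW\rangle$ for a symmetric $C$ with $\|C\|_{op}=O(\delta^{-3})$, which is a constant. An estimate of $v_d(C)$ to within $\gamma_1d/4$ gives an estimate of $\mu(M)$ to within $\gamma_1d$. This is NP-hard by Lemma 1. ∎

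## D Proofs for Larger Embedding Dimensions

### D.1 Existence of Rigid Frames

**Lemma 5.** *For $k\ge3$ and $1\le\alpha<\theta_k$ there is a rigid frame with $r_0/d_0>\alpha$.*

*Proof.* For $k=3$ take $\mathcal E_a=e_a^\perp\subset\mathbb R^3$. Any two coordinate vectors lie in a common $\mathcal E_a$, which gives (F1). The $\mathcal N_j$ are the coordinate axes, which gives (F2).

For $k\ge4$ choose integers with $\alpha<r_0/d_0<\sqrt k$. After multiplying both by a large integer, $r_0(r_0+\sigma)\le kd_0(d_0+\sigma)$ holds for both signs $\sigma$. Draw the $\mathcal E_a$ independently and uniformly. If $Q$ vanishes on all of them, then so do $Q+Q^T$ and $Q-Q^T$. By Lemma 4, (F1) holds almost surely.

The spaces $\mathcal N_j$ are stochastically independent and uniformly distributed, with
$$\dim\mathcal N_j=(r_0-|\mathcal I_j|d_0)_+\le r_0\big(1-|\mathcal I_j|/\sqrt k\big)_+ .$$
The three factors on the right sum to $1$ for $k=4$ and to $3-\sqrt5$ for $k=5$. For $k\ge6$ each is at most $1/3$, because $\lfloor k/3\rfloor\ge\frac23\sqrt k$. So the dimensions sum to at most $r_0$, and the sum of the $\mathcal N_j$ is almost surely direct.

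Choose an invertible $g$ that makes the spaces $g\mathcal N_j$ pairwise orthogonal. Replacing each $\mathcal E_a$ by $g^{-T}\mathcal E_a$ replaces $\mathcal N_j$ by $g\mathcal N_j$ and preserves (F1). ∎

### D.2 Proof of Lemma 3

We construct $\widetilde C$ and compare $v_h(\widetilde C)$ with $v_{d'}(C)$. Let $V_a$ be an isometry onto $\mathcal E_a$, let $V=[V_1,\dots,V_k]$, and let $\Pi=I-V^+V$ be the projection onto $\ker V$. A bar denotes the tensor product with $I_t$.

Split $W_a=[Y_a,Z_a]$, where $Y_a$ has $d'$ columns and $Z_a$ has $td_0$ columns. Put $Y=[Y_1,Y_2,Y_3]$, $Z=[Z_1,\dots,Z_k]$ and
$$e^2=\|Z\bar\Pi\|^2+\sum_{j=1}^3\sum_{a\in\mathcal I_j}\|Y_a-Y_j\|^2 .$$
Define $\widetilde C$ by
$$\langle\widetilde C,W^TW\rangle=\langle C,Y^TY\rangle+\lambda e^2 .$$
Then $\|\widetilde C\|_{op}=O(\lambda)$.

*Upper bound.* Write $\mathbb R^h=\mathbb R^{d'}\oplus\mathbb R^{tr_0}$. Place an optimal triple for $v_{d'}(C)$ in the first summand, and copy it within the groups $\mathcal I_j$. Place $Z_a=\bar V_a$ in the second summand. This is feasible, has $e=0$, and has value $v_{d'}(C)$.

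*Lower bound.* Let $W$ be feasible. We first show that the frame is nearly in place. Put $T=Z\bar V^+$, so that $\|T\|_{op}=O(1)$ and $Z-T\bar V=Z\bar\Pi$. Then $\|Z_a-T\bar V_a\|\le e$. Since $Z_a$ and $\bar V_a$ are isometries,
$$\|\bar V_a^T(T^TT-I)\bar V_a\|=O(e)\qquad\text{for all }a .$$
By (F1), the linear map $Q\mapsto(V_a^TQV_a)_a$ is bounded below in Frobenius norm. Its tensor product with the identity on $\mathbb R^{t\times t}$ has the same lower bound. Hence $\|T^TT-I\|=O(e)$. By (P) there is an isometry $T'$ with $\|Z_a-T'\bar V_a\|=O(e)$ for all $a$. After a change of orthonormal basis in $\mathbb R^h$, we may assume that $T'$ is the inclusion of the second summand.

For $j=1,2,3$, write $Y_j=\left(\begin{smallmatrix}P_j\\S_j\end{smallmatrix}\right)$ with $P_j\in\mathbb R^{d'\times d'}$. We next show that the components $S_j$ are nearly private. For $a\in\mathcal I_j$, the relations $Z_a^TY_a=0$ and $\|Y_a-Y_j\|\le e$ give $\|\bar V_a^TS_j\|=O(e)$. The fixed positive semidefinite matrix $\sum_{a\in\mathcal I_j}V_aV_a^T$ has kernel $\mathcal N_j$. So $S_j$ is within $O(e)$ of its projection onto $\mathcal N_j\otimes\mathbb R^t$. By (F2) and $\|S_j\|_{op}\le1$, it follows that $\|S_i^TS_j\|=O(e)$ for $i\ne j$. Since $C$ has zero diagonal blocks,
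$$\langle C,Y^TY\rangle\ge\sum_{i\ne j}\langle C_{ij},P_i^TP_j\rangle-O(e\sqrt{d'}). \tag{11}$$

We are now in the situation of Esser, Fleissner, and Ghoshdastidar (2023): the sum in (11) sees only the projections $P_j$, which satisfy $P_j^TP_j\preceq I$. This relaxation gains nothing. The sum is affine in each $P_j$ separately, and every square contraction is a convex combination of orthogonal matrices. We can therefore replace $P_1,P_2,P_3$ by orthogonal matrices, one after another, without increasing it. So the sum is at least $v_{d'}(C)$, and
$$\langle\widetilde C,W^TW\rangle\ge v_{d'}(C)-O(e\sqrt{d'})+\lambda e^2\ge v_{d'}(C)-O(d'/\lambda).\qquad∎$$

### D.3 Proof of Theorem 3

Take the hard instances of Section C.3 and call their block size $d'$. Deleting the diagonal blocks of $C$ changes the objective by the known constant $\operatorname{Tr}C$. After rescaling, we may thus assume that $C$ satisfies the hypotheses of Lemma 3, and that estimating $v_{d'}(C)$ to within $\gamma_2d'$ is NP-hard, for an absolute $\gamma_2>0$. Since $d'=38N\ell$, adding a bounded number of isolated vertices to the graph makes $d'$ divisible by any prescribed constant.

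*Part 1.* Fix a rigid frame with $r_0/d_0>\alpha$, as given by Lemma 5. Fix $\lambda$ so that the error in Lemma 3 is at most $\gamma_2d'/2$. Put
$$t=\frac{(\alpha-1)\,d'}{r_0-\alpha d_0},$$
which is a nonnegative integer when $d'$ is suitably divisible. Then $h=\alpha d$ and $d=O(d')$, and $\widetilde C$ has bounded operator norm. By Lemma 3, estimating $v_h(\widetilde C)$ to within $\gamma_2d'/2$ is NP-hard. This is $(\ast)$.

*Part 2.* Use the coordinate planes of $\mathbb R^3$ with their standard bases. Then $\Pi$ has entries in $\{0,\pm\frac12\}$, so only $C$ needs rounding, and we round it before padding. Choose an integer $\lambda$ as in Part 1, and put $t=(d')^{\lceil1/\varepsilon\rceil}$. The instance has polynomial size, with $d=d'+2t$ and
$$h=d'+3t=\tfrac32d-\tfrac12d'\ge\tfrac32d-d^\varepsilon .$$
The error in Lemma 3 does not depend on $t$. So estimating $v_h(\widetilde C)$ to within a constant multiple of $d'$ remains NP-hard, and this tolerance exceeds $1$ for large $d'$. By (2) the same holds for $\mathrm{OPT}_h$. Scaling the data to integers only widens the gap. ∎
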